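# A Simon Theorem for Recognizable Graph Languages of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Notation and Definitions
3. Piecewise Testable Languages
   - 3.1 Factors along a Path
   - 3.2 Alternation
   - 3.3 Cores
   - 3.4 Decision Algorithm
   - 3.5 Time Complexity
4. Graph Languages
   - 4.1 Limits of Decidability
5. Conclusions and Future Work

References

## 1 Introduction

Syntactic pattern recognition describes objects by strings, trees or graphs. One way to learn such descriptions from positive examples is to record the small pieces that occur in them. A language is *piecewise testable* if, for some $k$, membership depends only on the pieces of size at most $k$.

Ruiz and García [2] applied this idea to strings. López, Ruiz and García [1] carried it to trees, and counted graph grammars among the more expressive primitives for which algorithms are wanted. The guarantees of these methods cover piecewise testable targets, so a basic question is which languages are of this kind.

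For strings the answer is Simon's theorem [3], which can be tested in polynomial time on a deterministic automaton [4]. Bojańczyk, Segoufin and Straubing [5] proved its analogue for forests. Their test takes exponential time on automata, and they left open whether this is optimal. For ranked trees, Goubault-Larrecq and Schmitz [6] showed that even separation by piecewise testable languages is decidable. The larger logical family $\Delta_2$ was characterized for strings in [7] and for forests in [8].

Graphs raise two new difficulties. Subwords and tree pieces are well-quasi-ordered, whereas induced subgraphs are not, as cycles show. Moreover, an erased letter leaves no trace, whereas a part of a graph expression still creates edges after its own vertices are erased. Dumas and Lopez [12] decide labelled well-quasi-ordering for classes of bounded clique-width, but we know of no earlier test of piecewise testability for these classes.

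The aim of this work is to prove a Simon theorem for graphs. We give three identities on the automaton of a recognizable language. On the graphs of clique-width at most $w$, and on each recognizable hereditary subclass, with induced subgraphs as pieces:

- the first two identities characterize the finite Boolean combinations of hereditary classes;
- the third characterizes $\Delta_2$;
- all three together characterize piecewise testability.

On the graphs of tree-width at most $w$, with minors as pieces, the first two characterize piecewise testability. Each identity can be tested in time polynomial in the size of a deterministic automaton. Hence all these properties are decidable for monadic second-order sentences, once $w$ is given. The same theorem covers strings, forests and the tree languages of [1], and it reduces the exponential bound of [5] to a polynomial one for deterministic automata. In contrast, *separation* by piecewise testable languages, for induced subgraphs, is undecidable already on coloured graphs of tree-width two.

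Several ingredients come from earlier work. Alternating chains appear in [4, 9], and are related to identities on infinite trees in [10]. Extracting a regular pattern from many one-node changes is the idea behind the "fractals" of [5]. Cores, and their translation into logic, are due to Sankaran, Adsul and Chakraborty [11]. Our Ramsey and covering arguments need neither a well-quasi-order nor any law satisfied by the operations, and this is why they reach graphs.

Section 2 fixes the notation. Section 3 proves the characterization for an abstract notion of piece and gives the algorithm. Section 4 applies it to graphs and establishes its limits. Section 5 lists open questions.

## 2 Notation and Definitions

Let $V$ be a finite ranked alphabet with ranks at most $r$, where $r\ge2$. Let $V^T$ be the set of trees over $V$, which we call *terms*. For nodes $a,b\in dom(t)$, we write $a\le b$ if $a$ is an ancestor of $b$ or equals it. We put $D_a=\{b\mid a\le b\}$.

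A *context* is a term with one hole. The product $xy$ puts $y$ in the hole of $x$. For $a\le b$, the *factor* $t[a,b]$ is the context formed by the nodes of $D_a\setminus D_b$.

The alphabet carries a partial order $\sqsubseteq$ that relates only symbols of equal rank. Its minimal symbols are *blank*. We call $V$ *rigid* if every symbol lies above exactly one blank. For terms, or contexts, of the same shape, $s\sqsubseteq t$ means that the relation holds at every node. We write $\mathrm{diff}(s,t)$ for the set of nodes where the labels differ. The *weight* $\|t\|$ is the number of non-blank nodes.

Given a regular set of terms, consider its minimal complete deterministic bottom-up automaton. Let $\delta(t)$ be the state reached on $t$. A context $x$ induces a map $h(x)$ on states, called its *image*. The images form a finite monoid $M$, with $h(xy)=h(x)h(y)$. Fix $\omega\ge1$ such that $f^\omega$ is idempotent for every $f\in M$.

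We write $x\approx y$ if $h(x)=h(y)$. By minimality, $x\not\approx y$ holds if and only if exactly one of $cxd$, $cyd$ is accepted, for some context $c$ and term $d$.

Graphs are finite and simple. CMSO is monadic second-order logic with modular counting, and CMSO$_2$ also quantifies over sets of edges. For these logics, clique-width and tree-width, see [13].

We write $\mathcal B\Sigma_1$ for the Boolean combinations of existential first-order sentences. A language is in $\Delta_2$ if it and its complement are both defined by $\exists^*\forall^*$ sentences. Positive combinations of such sentences are allowed, which matters only for the empty structure.

## 3 Piecewise Testable Languages

**Definition 3.1** A *piece system* consists of an ordered alphabet $V$, a partially ordered set $(O,\preceq)$ of *objects*, a size $|G|\in\mathbb N$ for each object, and a surjection $val:V^T\to O$, such that:

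- **(P1)** If $s\sqsubseteq t$, then $val(s)\preceq val(t)$.
- **(P2)** If $H\preceq val(t)$, then $H=val(s)$ for some $s\sqsubseteq t$ with $\|s\|\le|H|$.
- **(P3)** For each $k$, the terms of weight at most $k$ have finitely many values.

If $H\preceq G$, then $H$ is a *piece* of $G$. By (P2) and (P3), there are finitely many objects of each size.

**Example 3.2** (Induced substructures.) Let $V$ be rigid, and let $val(t)$ be a structure over a fixed finite relational signature, each of whose elements is a non-blank node of $t$. Suppose that, for $s\sqsubseteq t$, $val(s)$ is the substructure induced by the elements that remain non-blank. Take the values up to isomorphism, ordered by embedding, with the number of elements as size. The axioms are immediate, and we call the system *induced*. There are three basic instances.

- *Strings.* Letters are unary symbols above a blank identity symbol, and there is one blank constant.
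- *Forests* with the ancestor and depth-first orders. Add a blank binary concatenation to the previous alphabet.
- *Graphs of clique-width at most $w$*, possibly with finitely many vertex colours. Disjoint union, relabelling, edge creation and the constant $\emptyset$ are blank. The one-vertex constants lie above $\emptyset$.

**Example 3.3** (Tree subwords.) Below each symbol of rank $n\ge1$, put $n$ blank symbols that denote the projections. Let $val$ evaluate the projections, and let the size of a tree be its number of inner nodes. The pieces are the homeomorphically embedded trees. For (P2), keep the inner nodes used by an embedding and direct the projections towards its image.

This is a well-quasi-order [14]. In [1] pieces are measured by depth and may end in inner symbols. That changes the meaning of $k$, but not the family obtained by letting $k$ vary.

**Example 3.4** (Minors.) A term builds a set of points, $w+1$ of which are numbered *sources*. Pairs of points may carry *edges* and *links*, and points may carry *marks*.

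A constant consists of the sources with any such items, provided that both ends of every edge are marked. A binary symbol glues equally numbered sources. For each $i$, a unary symbol makes a fresh point the $i$-th source. To obtain $val(t)$, contract the links, discard the classes without a mark, and suppress loops and parallel edges. The values are the graphs of tree-width at most $w$.

The order on constants is generated by three steps: removing an edge, turning an edge into a link, and removing a mark that is not at an end of an edge of the constant. In the value, each step deletes an edge, contracts an edge, deletes an isolated vertex, or does nothing. So (P1) holds for the minor order, and (P3) is clear.

Let $|H|$ count vertices and edges. Given branch sets for a minor $H$, turn the edges inside them into links, keep one edge for each edge of $H$, and remove the others. Then remove all marks except one per branch set and those that accompany the kept edges. This proves (P2). The order is a well-quasi-order [15].

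**Definition 3.5** Write $G\equiv_kH$ if $G$ and $H$ have the same pieces of size at most $k$. A language $L\subseteq O$ is:

- *piecewise testable* if it is a union of $\equiv_k$-classes for some $k$;
- *hereditary* if it is closed under taking pieces;
- *recognizable* if $val^{-1}(L)$ is regular.

For a recognizable $L$, the notation $\delta,h,\approx$ refers to $val^{-1}(L)$. A *core* of a term $t$ is a term $s\sqsubseteq t$ such that the terms $u$ with $s\sqsubseteq u\sqsubseteq t$ are all accepted or all rejected. We say that $L$ has *bounded cores* if, for some $N$, every term has a core of weight at most $N$.

Each of the following identities is required for all contexts $z\sqsubseteq y\sqsubseteq x$:

$$x^\omega\,y\,z^\omega\approx x^{\omega+1}z^\omega \tag{I1}$$

$$z^\omega\,y\,x^\omega\approx z^\omega x^{\omega+1} \tag{I2}$$

$$x^\omega\,y\,x^\omega\approx x^{\omega+1} \tag{I3}$$

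**Theorem 3.6** *Let $L$ be a recognizable language in a piece system.*

*(a) $L$ is a finite Boolean combination of hereditary languages if and only if (I1) and (I2) hold.*

*(b) If $\preceq$ is a well-quasi-order, $L$ is piecewise testable if and only if (I1) and (I2) hold.*

*(c) If $V$ is rigid, $L$ has bounded cores if and only if (I3) holds.*

*(d) If $V$ is rigid, $L$ is piecewise testable if and only if (I1), (I2) and (I3) hold.*

**Example 3.7** For strings and forests, blank contexts act as the identity. Taking $z$ blank, (I1) and (I2) give $x^\omega y\approx x^\omega\approx yx^\omega$, which in turn implies all three identities. This recovers the theorem of [5], and Simon's theorem in the form stated there.

For induced subgraphs, (I3) does not follow from the other two. Take $w$ large enough to include all cycles. Acyclicity is hereditary, so it satisfies (I1) and (I2). But a core of a cycle must contain every vertex, so (I3) fails.

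### 3.1 Factors along a Path

The *blocks* of a sequence of nodes $a_0<\dots<a_n$ are the sets $D_{a_i}\setminus D_{a_{i+1}}$.

**Lemma 3.8** *Let $R\ge1$, let $\varepsilon=(4r)^{-R}$, and let $\mu$ be a probability measure on $dom(t)$. Either some node has mass at least $\varepsilon$, or there are nodes $a_0<\dots<a_R$ whose blocks all have mass at least $\varepsilon$.*

*Proof.* Suppose that every node has mass below $\varepsilon$. Follow the path from the root $a_0$ that always enters a heaviest subtree.

Assume that $a_i$ has been chosen on this path, with $i<R$ and $m=\mu(D_{a_i})\ge(4r)^{-i}\ge4\varepsilon$. Let $a_{i+1}$ be the first later node whose subtree has mass at most $m/2$. It exists because the final leaf has mass below $\varepsilon$. The new block has mass at least $m/2\ge\varepsilon$. The subtree at the parent of $a_{i+1}$ has mass above $m/2$, so

$$\mu(D_{a_{i+1}})\ge(m/2-\varepsilon)/r\ge m/(4r).\qquad\square$$

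For $n\ge2$, an *$n$-track* of $t$ is a sequence $a_0<\dots<a_n$ such that all factors $t[a_i,a_j]$, $i<j$, have the same image. This image is necessarily idempotent.

**Lemma 3.9** *For each $n\ge2$ there is $\varepsilon_n>0$, depending only on $n$, $r$ and $|M|$, with the following property. For every term and every probability measure on its nodes, either some node has mass at least $\varepsilon_n$, or some $n$-track has all its blocks of mass at least $\varepsilon_n$.*

*Proof.* By Ramsey's theorem, choose $R$ so that every $|M|$-colouring of the pairs of $R+1$ points has $n+1$ homogeneous points. Put $\varepsilon_n=(4r)^{-R}$. Apply Lemma 3.8 and colour $i<j$ by $h(t[a_i,a_j])$. $\square$

### 3.2 Alternation

An *alternating chain of length $n$* is a sequence $G_0\preceq\dots\preceq G_n$ in which exactly one of any two consecutive objects belongs to $L$.

**Proposition 3.10** *The alternating chains have bounded length if and only if (I1) and (I2) hold.*

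*Proof.* Suppose that (I1) fails. Then exactly one of $cx^\omega yz^\omega d$ and $cx^\omega xz^\omega d$ is accepted, for some $c,d$. For $0<i<N$, put

$$t_i=c\,x^{i\omega}\,y\,z^{(N-i)\omega}d,\qquad t_i'=c\,x^{i\omega}\,x\,z^{(N-i)\omega}d.$$

Then $t_1\sqsubseteq t_1'\sqsubseteq t_2\sqsubseteq t_2'\sqsubseteq\cdots$, and the values form an alternating chain. Since $N$ is arbitrary, the lengths are unbounded. If (I2) fails, exchange the positions of the two powers.

Conversely, assume both identities. Choose $m$ so that every $|M|^2$-colouring of the triples of $m$ points has five homogeneous points, and put $R=m^2$. Suppose that there is an alternating chain of length $n=|V|(4r)^R$. By (P2), it lifts to terms $t_0\sqsubseteq\dots\sqsubseteq t_n$.

Pass from $t_{i-1}$ to $t_i$ one node at a time. This gives terms

$$t_{i-1}\sqsubseteq s_i\sqsubseteq s_i'\sqsubseteq t_i,\qquad \delta(s_i)\ne\delta(s_i'),$$

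where $s_i$ and $s_i'$ differ at a single node $v_i$. A node equals $v_i$ for fewer than $|V|$ indices, because its label increases each time.

Apply Lemma 3.8 to the distribution of $v_i$ for a uniformly chosen $i$. We obtain $R$ consecutive blocks along a path, each containing some $v_i$. Choose one such index in each block. By the Erdős–Szekeres theorem, $m$ of these indices are monotone along the path.

Renumber them $1,\dots,m$ from the root downwards, and let $a_i$ be the top of the block of $v_i$. Thus $v_i\in D_{a_i}\setminus D_{a_j}$ whenever $i<j$. Colour each triple $i<j<l$ by

$$\bigl(h(s_l[a_i,a_j]),\ h(s_i[a_j,a_l])\bigr).$$

Take five homogeneous indices, rename them $1,\dots,5$, and let $(f,e)$ be their colour. Both $f$ and $e$ are idempotent, since

$$s_4[a_1,a_3]=s_4[a_1,a_2]\,s_4[a_2,a_3],\qquad s_1[a_2,a_4]=s_1[a_2,a_3]\,s_1[a_3,a_4].$$

The terms $s_3$ and $s_3'$ differ only inside the factors $y=s_3[a_2,a_4]$ and $y'=s_3'[a_2,a_4]$. In both terms, the factor from $a_1$ to $a_2$ has image $f$, and the factor from $a_4$ to $a_5$ has image $e$. Moreover, $y$ and $y'$ lie between $s_1[a_2,a_4]$, of image $e$, and $s_5[a_2,a_4]$, of image $f$.

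If the original indices increase downwards, apply (I1) with $z=s_1[a_2,a_4]$ and $x=s_5[a_2,a_4]$. If they decrease, apply (I2) with these roles exchanged. In both cases,

$$f\,h(y)\,e=fe=f\,h(y')\,e.$$

Hence $\delta(s_3)=\delta(s_3')$, a contradiction. $\square$

Let $U_0=O$. For $i\ge1$, let $U_i$ be the set of objects $G$ that admit a chain $G_1\preceq\dots\preceq G_i\preceq G$ with $G_j\in L$ exactly for odd $j$. These sets are upward closed, and they decrease with $i$.

*Proof of Theorem 3.6 (a) and (b).* Along a chain, membership in a hereditary language changes at most once. So a finite Boolean combination of such languages has bounded alternating chains, and satisfies (I1) and (I2).

Conversely, under (I1) and (I2) some $U_n$ is empty. The largest $i$ with $G\in U_i$ is odd exactly when $G\in L$, since otherwise $G$ itself would extend the chain. Therefore

$$L=\bigcup_{i<n,\ i\text{ odd}}(U_i\setminus U_{i+1}). \tag{1}$$

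This proves (a).

The piecewise testable languages are precisely the finite Boolean combinations of the *cones* $\{G\mid H\preceq G\}$. The complement of a cone is hereditary. In a well-quasi-order, every upward closed set is a finite union of cones. So (b) follows from (a). $\square$

### 3.3 Cores

We use (I3) in the following form: if $y\sqsubseteq x$ and $f=h(x)$ is idempotent, then $f\,h(y)\,f=f$.

**Lemma 3.11** *Assume (I3). For every $m\ge0$ there is an integer $J_m\ge1$ with the following property. Given $s\sqsubseteq t$ and at most $m$ pairs of nodes $a\le b$, there is a term $u$ such that:*

1. *$s\sqsubseteq u\sqsubseteq t$ and $\delta(u)=\delta(t)$;*
2. *$u[a,b]\approx t[a,b]$ for each given pair;*
3. *$|\mathrm{diff}(s,u)|\le J_m$.*

*Proof.* Put $n=3(2m+1)$ and $J_m=1/\varepsilon_n$. Among the terms $u$ satisfying 1 and 2, choose one with $Y=\mathrm{diff}(s,u)$ smallest.

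Suppose that $|Y|>J_m$. Lemma 3.9, applied to the uniform measure on $Y$, gives an $n$-track of $u$ all of whose blocks meet $Y$. Some three consecutive blocks contain none of the given nodes. Let $F$ be their union.

Relabel the middle block of $F$ as in $s$. By (I3), the image of the factor on $F$ is unchanged. For each given pair, $F$ is contained in $D_a\setminus D_b$ or disjoint from it, because $a,b\notin F$. So 1 and 2 still hold and $Y$ has decreased, a contradiction. $\square$

**Lemma 3.12** *For every $J\ge1$ there is $N$ such that the nodes of any term can be covered by at most $N$ sets, each of them a singleton or the middle block of a $(2J+1)$-track.*

*Proof.* Let $\mathcal F$ be the family of all such sets in the given term, and let $\varepsilon=\varepsilon_{2J+1}$. By Lemma 3.9, every probability measure on the nodes gives mass at least $\varepsilon$ to some member of $\mathcal F$. By the minimax theorem, there is a probability measure on $\mathcal F$ that gives mass at least $\varepsilon$ to

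$$\mathcal F_v=\{F\in\mathcal F\mid v\in F\}$$

for every node $v$.

Any two sets that are singletons or have the form $D_a$ are nested or disjoint. Three members of $\mathcal F$ are Boolean combinations of at most six such sets, which cut the domain into at most seven cells. Hence the sets $\mathcal F_v$ do not shatter any three members, and their VC-dimension is at most 2.

The $\varepsilon$-net theorem [16] states that, in a finite probability space, a family of sets of mass at least $\varepsilon$ and of VC-dimension at most $d$ can be hit by a number of points that depends only on $\varepsilon$ and $d$. A subfamily of $\mathcal F$ that hits every $\mathcal F_v$ is the required cover. $\square$

*Proof of Theorem 3.6 (c).* Suppose that all terms have cores of weight at most $N$, and that $c,d$ distinguish $x^\omega yx^\omega$ from $x^{\omega+1}$, where $y\sqsubseteq x$. Let $s$ be such a core of $t=c\,x^{(N+2)\omega+1}d$.

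For some $1\le i\le N+1$, the term $s$ is blank on copy number $i\omega+1$ of $x$. Replace that copy by $y$ in $t$, obtaining

$$u=c\,x^{i\omega}\,y\,x^{(N+2-i)\omega}d.$$

Rigidity gives $s\sqsubseteq u\sqsubseteq t$. But exactly one of $u,t$ is accepted, a contradiction.

Conversely, assume (I3) and put $J=J_0$. Cover a term $t$ as in Lemma 3.12. Let $X$ be the union of the singletons used, and fix a track for each middle block used.

Take the term below $t$ that agrees with $t$ on $X$ and is blank elsewhere. Apply Lemma 3.11 to this term, to $t$, and to all the blocks of the fixed tracks. We obtain $s\sqsubseteq t$, of weight at most $N+J_{N(2J+1)}$, which agrees with $t$ on $X$ and gives each of these blocks the same image as $t$ does.

We claim that every $u$ with $s\sqsubseteq u\sqsubseteq t$ has $\delta(u)=\delta(s)$. Among the terms of this interval with a given state, choose $u$ with $Y=\mathrm{diff}(s,u)$ smallest. By Lemma 3.11, $|Y|\le J$.

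Suppose that $v\in Y$. Then $v\notin X$, so $v$ lies in the middle block of a fixed track, say of image $f$. The set $Y$ has at most $J-1$ other nodes. Hence one of the $J$ blocks above $v$ and one of the $J$ blocks below it avoid $Y$. Both have image $f$ in $u$.

Let $a<b$ delimit the part between these two blocks. The factor $t[a,b]$ has image $f$, and both $s[a,b]$ and $u[a,b]$ lie below it. Thus

$$f\,h(u[a,b])\,f=f=f\,h(s[a,b])\,f.$$

Replacing $u[a,b]$ by $s[a,b]$ preserves the state and removes $v$ from $Y$, a contradiction. So $Y$ is empty, the claim holds, and $s$ is a core. $\square$

*Proof of Theorem 3.6 (d).* Let $L$ be a union of $\equiv_k$-classes. Then (I1) and (I2) hold by (a).

Given $t$, use (P2) to choose $s_H\sqsubseteq t$, of value $H$ and weight at most $k$, for each piece $H$ of $val(t)$ with $|H|\le k$. Let $s\sqsubseteq t$ agree with $t$ wherever some $s_H$ is non-blank, and be blank elsewhere. Its weight is bounded independently of $t$, and rigidity gives $s_H\sqsubseteq s$. So every $u$ between $s$ and $t$ has $val(u)\equiv_k val(t)$. Thus $s$ is a core, and (I3) follows from (c).

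Conversely, assume the three identities. By (1), it suffices to show that each $U_i$, $i\ge1$, is a finite union of cones. Let $G\in U_i$, and lift a witnessing chain to $t_1\sqsubseteq\dots\sqsubseteq t_i$. Let $s_0\sqsubseteq t_1$ be blank. Lemma 3.11 gives, successively, terms with

$$s_{j-1}\sqsubseteq s_j\sqsubseteq t_j,\qquad\delta(s_j)=\delta(t_j),\qquad\|s_j\|\le jJ_0.$$

Then $val(s_i)\in U_i$ and $val(s_i)\preceq G$. By (P3), there are finitely many possibilities for $val(s_i)$. $\square$

In an induced system, this proof yields the computable value $k=nJ_0$, with $n$ as in (1). With this $k$, the learner that conjectures the union of the $\equiv_k$-classes of its examples identifies $L$ in the limit from positive data, since there are finitely many classes.

### 3.4 Decision Algorithm

The monoid $M$ may be exponentially larger than the automaton, so we do not construct it. Let $A$ and $B$ be nondeterministic bottom-up automata for $val^{-1}(L)$ and its complement. A complete deterministic automaton supplies both.

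Put $(\alpha,\beta)=(x,z)$ for (I1), $(z,x)$ for (I2), and $(x,x)$ for (I3). Each identity then reads $\alpha^\omega y\beta^\omega\approx\alpha^\omega x\beta^\omega$.

**Lemma 3.13** *The identity fails if and only if there are states $q,p$ of $A$ and $q',p'$ of $B$ such that:*

1. *some term $d$ reaches both $q$ and $q'$;*
2. *some context $c$ leads both $p$ and $p'$ to final states;*
3. *for some contexts with $z\sqsubseteq y\sqsubseteq x$ and $z\sqsubseteq y'\sqsubseteq x$,*

$$q\xrightarrow{\beta}q\xrightarrow{y}p\xrightarrow{\alpha}p\ \text{ in }A,\qquad q'\xrightarrow{\beta}q'\xrightarrow{y'}p'\xrightarrow{\alpha}p'\ \text{ in }B.$$

*Proof.* Under these conditions, $c\alpha^\omega y\beta^\omega d$ has its value in $L$ and $c\alpha^\omega y'\beta^\omega d$ does not. So $y$ or $y'$ violates the identity.

Conversely, a violation gives contexts $y_0,y_0'$ between some $z_0\sqsubseteq x_0$, and $c_0,d_0$, such that $A$ accepts $c_0\alpha_0^Ny_0\beta_0^Nd_0$ and $B$ accepts $c_0\alpha_0^Ny_0'\beta_0^Nd_0$ for every positive multiple $N$ of $\omega$. Take $N$ larger than the number of pairs of states, and fix accepting runs.

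Some pair $(q,q')$ repeats between the copies of $\beta_0$, which gives a common loop $\beta_0^{m_1}$. Likewise there is a common loop $\alpha_0^{m_2}$. The runs pass from $(q,q')$ to this second loop by reading $y=\alpha_0^iy_0\beta_0^j$ and $y'=\alpha_0^iy_0'\beta_0^j$.

Continue around the second loop, increasing $i$, until $\ell=i+j+1$ is a multiple of $m_1m_2$. Let $(p,p')$ be the pair reached. Conditions 1–3 hold with $x=x_0^\ell$ and $z=z_0^\ell$. $\square$

### 3.5 Time Complexity

**Theorem 3.14** *Given the ordered alphabet $V$ and the automata $A$ and $B$, each of (I1), (I2), (I3) can be decided in polynomial time.*

*Proof.* Try all quadruples of states in Lemma 3.13. Conditions 1 and 2 are reachability questions in $A\times B$.

In condition 3, the tuple $(z,y,y',x)$ is a single context over the at most $|V|^4$ suitably ordered quadruples of symbols. Let $A^3\times B^3$ read its components $(\beta,y,\alpha,\beta,y',\alpha)$. We ask whether some context leads from $(q,q,p,q',q',p')$ to $(q,p,p,q',p',p')$.

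This automaton has polynomial size. Once the states reached by terms have been computed, the question is reachability in a directed graph. $\square$

## 4 Graph Languages

**Theorem 4.1** *A recognizable language in an induced system is definable in $\mathcal B\Sigma_1$ if and only if (I1)–(I3) hold. It is in $\Delta_2$ if and only if (I3) holds. Here definability is relative to the class of objects.*

*Proof.* Existential sentences define exactly the finite unions of cones, so the first claim is Theorem 3.6 (d).

If $L$ and its complement are defined by $\exists^*\forall^*$ sentences, the witnesses of the existential quantifiers give bounded cores. Hence (I3) holds.

Conversely, assume (I3), and let $N$ bound the weight of cores. We claim that $G\in L$ if and only if

> there is a set $X$ of at most $N$ elements such that, for every set $Y$ of at most $J_0$ elements, the substructure induced by $X\cup Y$ belongs to $L$.

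If $G\in L$, take the elements of a core as $X$. If $G\notin L$, Lemma 3.11 supplies a refuting $Y$ for every $X$. As in [11], the displayed condition is an $\exists^*\forall^*$ property. The same argument applies to the complement. $\square$

**Theorem 4.2** *The following problems are decidable.*

*(i) Given $w$, a CMSO sentence $\psi$ that defines a hereditary class, and a CMSO sentence $\varphi$, let $\mathcal C$ consist of the models of $\psi$ of clique-width at most $w$. On $\mathcal C$, is $\varphi$ piecewise testable for induced subgraphs? Is it in $\Delta_2$? Is it a finite Boolean combination of hereditary classes?*

*(ii) Given $w$ and a CMSO$_2$ sentence $\varphi$, do its models of tree-width at most $w$ form a finite Boolean combination of minor-closed classes?*

*(iii) Given $w$ and a CMSO sentence $\varphi$ all of whose models have clique-width at most $w$, is $\varphi$ equivalent to a $\mathcal B\Sigma_1$ sentence over all finite graphs?*

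*Proof.* In Example 3.2 the graph $val(t)$ is obtained from $t$ by a monadic second-order transduction. In Example 3.4 so is its incidence graph. Hence the sentences define effectively recognizable languages [13], and (ii) follows from Theorems 3.6 and 3.14.

For (i), assume that $\mathcal C$ is nonempty. We turn it into an induced system. Take an automaton for $val^{-1}(\mathcal C)$. The new symbols are the pairs $(\sigma',\tau)$, where $\tau$ is a transition on a symbol $\sigma\sqsupseteq\sigma'$. Pairs with the same $\tau$ are ordered by their first components.

If the second components of a term form an accepting run, its value is that of its first components. Otherwise its value is the empty graph. The second components do not change along $\sqsubseteq$, so the system is induced. Since $\mathcal C$ is hereditary, the values are exactly $\mathcal C$. The language of $\varphi$ remains effectively recognizable, and Theorems 3.6, 3.14 and 4.1 apply.

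For (iii), let $L$ be the class of models, and let $\mathcal C$ consist of all graphs of clique-width at most $2w+1$. Every one-vertex extension of a member of $L$ lies in $\mathcal C$: split each label according to adjacency to the new vertex. By (i), it suffices to show that if $L$ is a union of $\equiv_k$-classes within $\mathcal C$, then it is piecewise testable over all graphs.

Let $N$ be $k$ times the number of graphs with at most $k$ vertices, and let $G\equiv_NH$ with $H\in L$. Choose an induced subgraph $H_0\equiv_kH$ of $H$ with at most $N$ vertices. Then $H_0\in L$ and $H_0\preceq G$. Add the remaining vertices of $G$ one at a time. All the graphs obtained are $\equiv_k$-equivalent. By induction each lies in $\mathcal C$, and therefore in $L$. Hence $G\in L$. $\square$

The polynomial bound of Theorem 3.14 concerns automata, and does not include the translation of sentences into automata. For forests it gives the following.

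**Corollary 4.3** *For a forest language given by a deterministic bottom-up automaton on the first-child/next-sibling encoding, piecewise testability and membership in $\Delta_2$, both for the ancestor and depth-first orders, are decidable in polynomial time.*

*Proof.* Let $q_0$ be the state of the empty forest. Let $\gamma(\sigma,q,p)$ be the state of $\sigma(F)F'$ when $F$ and $F'$ have states $q$ and $p$.

Build an automaton on the terms of Example 3.2. Its state $(p,p')$ means that prefixing the forest to one of state $p$ gives state $p'$. The empty forest has all pairs $(p,p)$, concatenation composes pairs, and the identity symbol preserves them. A letter $\sigma$ takes $(q_0,q)$ to any pair $(p,\gamma(\sigma,q,p))$.

The final states $(q_0,q)$, with $q$ accepting or with $q$ rejecting, give $A$ and $B$ respectively. Apply Theorems 3.14 and 4.1. $\square$

### 4.1 Limits of Decidability

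In this subsection, pieces are induced subgraphs. The bound on clique-width cannot be dropped.

**Proposition 4.4** *Let $\mathcal C$ be a hereditary class of graphs with no maximal member. If piecewise testability on $\mathcal C$ is decidable for CMSO sentences, then $\mathcal C$ has bounded clique-width.*

*Proof.* Given $\varphi$, consider the sentence "the number of vertices is even and some induced subgraph satisfies $\varphi$". If $\varphi$ has no model in $\mathcal C$, it defines the empty language. Otherwise, adding vertices to a model one at a time within $\mathcal C$ gives an infinite alternating chain, so the language is not piecewise testable.

Thus CMSO satisfiability on $\mathcal C$ is decidable. Courcelle and Oum [17] proved that every class of graphs with this property has bounded clique-width. $\square$

Unlike for strings [9] and ranked trees [6], decidability does not extend to separation.

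**Theorem 4.5** *Given two monadic second-order definable classes of vertex-coloured graphs of tree-width at most 2, it is undecidable whether some piecewise testable language contains the first and is disjoint from the second.*

*Proof.* Given nonerasing morphisms $g_1,g_2:\Gamma^*\to\Lambda^*$, it is undecidable whether $g_1(\xi)=g_2(\xi)$ for some infinite word $\xi$ [18]. Take $\Gamma$ and $\Lambda$ disjoint, and add two colours $\#$ and $\circ$.

A *$g$-ladder* of a nonempty word $u=u_1\cdots u_n$ is built as follows. Two paths, spelling $u$ and $g(u)$, start from a vertex coloured $\#$. For each $i$, a nonempty path of $\circ$-vertices joins the vertex of $u_i$ to the last vertex of $g(u_i)$. Every other $\Lambda$-vertex receives a nonempty pendant path of $\circ$-vertices. Ladders have tree-width at most 2.

Let $K_j$ consist of the graphs of tree-width at most 2 that have exactly one $\#$-vertex, whose component is a $g_j$-ladder. These classes are effectively definable, because monadic second-order logic can follow the $\circ$-paths and exclude a $K_4$ minor.

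Suppose that a solution $\xi$ exists, and fix $k\ge1$. Let $F_j$ be a $g_j$-ladder of the prefix of $\xi$ of length $k$, with more than $2k$ vertices in every $\circ$-path. The balls of radius $k$ around $\#$ in $F_1$ and $F_2$ are isomorphic. Let $Z$ consist of $k$ copies of each of $F_1-\#$ and $F_2-\#$.

Then $F_1\sqcup Z\equiv_kF_2\sqcup Z$. Indeed, in a piece of size at most $k$, the component of $\#$ lies in the ball, and every other component can be sent to its own copy in $Z$. So no separator exists.

Now suppose that there is no solution. Then $g_1(u)\ne g_2(u)$ for every nonempty $u$. By König's lemma there is also an $n$ such that, whenever $|u|=n$, neither of $g_1(u),g_2(u)$ is a prefix of the other. Let $m$ be $n$ times the greatest length of the image of a letter.

The pieces of size at most $m+1$ determine both spelled words, truncated to length $m$. Suppose that a member of $K_1$, with word $u$, is $\equiv_{m+1}$-equivalent to a member of $K_2$, with word $u'$. If $|u|<n$, then $u=u'$ and $g_1(u)=g_2(u)$. If $|u|\ge n$, then $u$ and $u'$ share a prefix of length $n$, whose two images are prefixes of a common word. Both cases are impossible. So the union of the $\equiv_{m+1}$-classes that meet $K_1$ is a separator. $\square$

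## 5 Conclusions and Future Work

For recognizable graph languages of bounded clique-width, piecewise testability consists of two conditions. Membership must change a bounded number of times as a graph grows, and it must be fixed by a bounded core. These conditions are expressed by three identities, which can be tested in polynomial time on a deterministic automaton. For minors on bounded tree-width, the first condition is enough.

Three questions remain open here. The value of $k$ that we obtain comes from Ramsey's theorem, and sharp bounds would be needed for practical inference. Theorem 3.6 does not characterize piecewise testability in systems that are neither rigid nor well-quasi-ordered. Finally, we do not know whether separation by Boolean combinations of hereditary classes is decidable on bounded clique-width.
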